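# OBSERVATION-ONLY FILTERING IN HIGH DIMENSION: WHAT THE RECURSIVE ELBO IDENTIFIES AND HOW TO REPAIR IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amortized filters trained with a recursive evidence lower bound (ELBO) aim to learn the filtering distribution and the physical parameters of a large dynamical system from observations alone. Their existing justification concerns exact optima under exact finite memory, whereas training in high dimension controls only the loss per coordinate. We determine what such control implies. In dimension $d$, the recursive ELBO can charge only $\log d+O(1)$ for incorrect dynamics, and this order is sharp. For translation-invariant lattice systems, we characterize all limits of near-minimizers: the fixed-point equation of the filter weakens to a range condition. Scoring future observations does not in general remove the resulting spurious solutions. We then add two terms computed from samples of the recognition model. The corrected loss recovers the parameters and the local marginals of the full-history filter, with a window length and an optimization tolerance independent of dimension. This holds for every identifiable model in the class, and no observation-only method can dispense with identifiability. No mixing, forgetting or weak-coupling assumption is used. We verify the hypothesis for stochastic Lorenz–96 with absolute-value observations and unknown forcing, noise levels and sensor bias.

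## 1 INTRODUCTION

Data assimilation estimates the state of a physical system from noisy measurements, often with a model whose parameters must be estimated from the same data. The Normalizing Flow Filter (NFF; Anonymous, 2027) addresses both tasks without latent-state supervision. It trains a filtering density and a backward density with a recursive ELBO, in which the learned filter at one time is the prior at the next. A continuous ranked probability score (CRPS) on future observations supplements this loss.

The NFF paper proves that exact global optima recover the filter when the filter has exactly finite memory. It leaves open what the loss of a fitted model says about its posterior error. In the intended applications the loss is a sum over thousands of coordinates, so a useful guarantee must tolerate a small excess loss *per coordinate*. It must also avoid mixing conditions that cannot be checked for chaotic systems.

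We show that the NFF loss has no such guarantee in general, and we construct a loss that does. The obstruction is that one density serves as both posterior and prior. A component of weight $1/d$ hardly affects samples from the posterior, but it can act as the entire prior at a cost of $\log d$. Per coordinate, this breaks the link between consecutive filters.

**Contributions.**

- **Sharp failure of calibration.** Changing an invertible drift costs at most $\log d+O(1)$ in recursive ELBO (Theorem 1), with a matching lower bound (Proposition 1). The complete NFF loss, including CRPS, can miss both a parameter and the filter (Proposition 2).
- **Exact high-dimensional limit.** We identify all limits of near-minimizers, for every recursion depth (Theorem 2).
- **Dimension-free recovery.** A corrected loss recovers the filter and parameters whenever they are identifiable (Theorem 3). This is our main result.
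- **A chaotic example without mixing assumptions.** The theorem applies to Lorenz–96 with sign-ambiguous observations (Proposition 3).

## 2 PROBLEM SETTING

At each site $v\in\mathbb Z^D$, the state $X_t^v\in\mathbb R^m$ and the observation $Y_t^v\in\mathbb R^p$ follow

$$X_t^v=f_\theta\big([X_{t-1}]^{v+N}\big)+\sigma_\theta\xi_t^v,\qquad Y_t^v=h_\theta(X_t^v)+\rho_\theta\epsilon_t^v. \tag{1}$$

The noises are independent standard Gaussians, independent of the past. The set $N$ is a finite cube containing $0$. Brackets denote coordinatewise clipping to a fixed interval $[-R,R]$, as in NFF's Lorenz–96 implementation.

The parameter lies in a compact Euclidean set $\Theta$. The maps $f,h,\sigma,\rho$ are jointly continuous, and the matrices $\sigma_\theta,\rho_\theta$ are invertible. Uniformly in $\theta$, $f_\theta$ is Lipschitz and $h_\theta$ has polynomial growth. None of these constants needs to be small.

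Let $P^\star$ be any solution of (1) at $\theta^\star$ that is invariant under space and time shifts. It need not be unique or ergodic. The learner sees the observations in the box $\Lambda=\{1,\dots,n\}^D$, which has $d=n^D$ sites. Its candidate densities $p_\theta^{\rm dyn},p_\theta^{\rm obs}$ are those of (1) on $\Lambda$ with periodic boundary.

> **Provided:** the model family (1) and the observations in $\Lambda$. No states are available.
> **Goal:** recover $\theta^\star$ and the exact filter $\pi_t=P^\star(X_t\in\cdot\mid Y_{\le t})$, which conditions on the entire past at all sites, with accuracy independent of $d$.

**Identifiability.** Let $\Omega$ be the space of pairs $(y_{\le0},x)$ consisting of an observation history and a current state on $\mathbb Z^D$, with the product topology. Laws on $\Omega$ carry the weak topology, and $\mathcal P$ denotes the spatially invariant ones. Write $\mu_Y$ for the observation marginal of $\mu$, and $[\mu]$ for its image under clipping of the state.

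The Markov kernel $K_\theta$ on $\Omega$ performs one step of (1), appends the new observation and shifts time back by one. Let $\mu^\star$ be the law of $(Y_{\le0},X_0)$ under $P^\star$, and set

$$\mathcal E_{\rm fix}=\{(\theta,\mu)\in\Theta\times\mathcal P:\ \mu=\mu K_\theta,\ \ \mu_Y=\mu^\star_Y\}. \tag{2}$$

The model is **identifiable** if $\mathcal E_{\rm fix}=\{(\theta^\star,\mu^\star)\}$.

Every observation-only method needs this condition. A second element of (2) defines a stationary solution with the same observation law but a different parameter or a different filter. No procedure can be accurate for both.

## 3 METHOD

### 3.1 RECURSIVE ELBO OF DEPTH $k$

Let $W_t=Y_{t-\tau+1:t}$ be the learner's observation window. A recognition model $\phi$ consists of arbitrary conditional densities $q^F$ and $q^B$. Its loss is

$$\ell_k(\theta,\phi)=\mathbb E_{\mathsf B}\log\frac{q^F(X_k\mid W_k)\,q^B(X_{0:k-1}\mid X_k,Y_{1-\tau:k})}{q^F(X_0\mid W_0)\prod_{t=1}^kp_\theta^{\rm dyn}(X_t\mid X_{t-1})\,p_\theta^{\rm obs}(Y_t\mid X_t)}. \tag{3}$$

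The *backward law* $\mathsf B$ draws $Y_{\le k}$ from the data and $X_{0:k}$ from the numerator. The *forward law* $\mathsf F$ draws $Y_{\le0}$ from the data and the remaining variables from the denominator. Let $H_\star=H(Y_1\mid Y_{\le0})$ be the differential entropy rate of the learner's data. The gap is

$$G_k:=\ell_k-kH_\star=\mathrm{KL}(\mathsf B\,\|\,\mathsf F)\ge0. \tag{4}$$

These definitions apply to any state-space model and any stationary data with finite $H_\star$.

For $k=1$, (3) is NFF's negative recursive ELBO per time step on long stationary sequences. NFF withholds $Y_1$ from $q^B$. This does not affect our negative results, because the loss-minimizing backward factor is proportional to $q^F(x_0\mid W_0)p^{\rm dyn}_\theta(x_1\mid x_0)$ and does not use $Y_1$.

Let $\mathcal R(\theta,\phi)$ be the expected CRPS of the forecasts obtained by propagating $q^F$ through the candidate model. It is averaged over scalar observation coordinates and a fixed finite set of horizons. The NFF loss per site is $\ell_1/d+\beta\mathcal R$, with $\beta\ge0$.

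### 3.2 THE LOGARITHMIC COST OF INCORRECT DYNAMICS

The first result needs no lattice structure.

**Theorem 1 (Logarithmic collapse).** *Consider $X_t=f_\theta(X_{t-1})+\sigma\xi_t\in\mathbb R^d$ and $Y_t=h(X_t)+\rho\epsilon_t$, with $d\ge2$ and fixed $\sigma,\rho>0$. Suppose each $f_\theta$ is a $C^1$ diffeomorphism and*

$$\max\{|f_\theta(x)|^2,|f_\theta^{-1}(x)|^2,|h(x)|^2\}\le L(|x|^2+d),\qquad \big|\log|\det Df_\theta(x)|\big|\le Ld.$$

*Let $\phi$ satisfy $\mathbb E_{\mathsf B}(|X_1|^2+|Y_1|^2)\le Ld$. For all $\theta,\theta'$ there is a model $\phi'$ with the same window, whose filter is within $1/d$ of that of $\phi$ in total variation, such that*

$$\ell_1(\theta',\phi')\le\ell_1(\theta,\phi)+\log d+C(L,\sigma,\rho).$$

The exact Lorenz–96 flow over a fixed interval satisfies these hypotheses uniformly in $d\ge4$ and in bounded forcing $F$. Indeed, its divergence is $-d$ and $\big|\frac{d}{dt}|x|^2\big|\le3|x|^2+F^2d$. The recursive ELBO per coordinate therefore becomes insensitive to the forcing.

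### 3.3 THE HIGH-DIMENSIONAL LIMIT

We return to (1). To describe a recognition model locally, draw the whole observation field, draw $X_{0:k}$ from the numerator of (3), and set the states outside $\Lambda$ to zero. Then move a uniformly random site of $\Lambda$ to the origin. This gives two laws on $\Omega$:

$$\mu_\phi=\mathrm{Law}(Y_{\le k},X_k),\qquad \nu_\phi=\mathrm{Law}(Y_{\le0},[X_0]).$$

The first describes the filter's samples. The second describes the part of the prior that the backward samples actually use. Define

$$\mathcal E_k=\{(\theta,\mu):\ \mu=\nu K_\theta^k\ \text{for some }\nu\in\mathcal P,\ \ \mu_Y=\mu^\star_Y\}\supseteq\mathcal E_{\rm fix}. \tag{5}$$

Below, constants $C$ never depend on $n$, $\tau$, $b$, $\theta$ or $\phi$.

**Theorem 2 (Limits of near-minimizers).** *Fix $k\ge1$.*

*(i) Suppose $n\to\infty$ and $G_k/d\to0$ along a sequence of pairs $(\theta_j,\phi_j)$, with arbitrary windows. Along a subsequence, $\theta_j\to\theta$, $\nu_{\phi_j}\to\nu\in\mathcal P$ and $\mu_{\phi_j}\to\nu K_\theta^k$. The pair $(\theta,\nu K_\theta^k)$ lies in $\mathcal E_k$.*

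*(ii) Let $\nu\in\mathcal P$ satisfy $(\theta,\nu K_\theta^k)\in\mathcal E_k$. For $\tau\ge2k$ and $2\le b\le n$, there is a recognition model with*

$$\frac{G_k}{d}\le C\Big(\frac1\tau+\frac1b+\frac{\log d}{d}\Big). \tag{6}$$

*Its filter is a mixture of two product densities over blocks of side less than $2b$, with each factor reading only its own block. As $b,\tau\to\infty$, $\mu_\phi\to\nu K_\theta^k$ and $\nu_\phi\to[\nu]$, uniformly in $n\ge b$.*

*Consequently, the limit points of $(\theta,\mu_\phi)$ along sequences with $n,\tau\to\infty$ and $(\ell_k-\inf\ell_k)/d\to0$ are exactly the elements of $\mathcal E_k$.*

Thus the equation $\mu=\mu K_\theta$ weakens to the requirement that $\mu$ lie in the range of $K_\theta^k$. Only $k$ steps of the physical model are enforced.

### 3.4 CORRECTED TRAINING OBJECTIVE

Write $\mathrm{ED}(P,Q)=2\mathbb E|U-V|-\mathbb E|U-U'|-\mathbb E|V-V'|$ for the energy distance, where $U,U'\sim P$ and $V,V'\sim Q$ are independent.

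**Matching term.** For $k=1$, choose a cube of radius $a$ uniformly among those contained in $\Lambda$. Let $M_a(\phi)$ be the energy distance between the $\mathsf B$-laws of

$$(Y_{1-a:0},[X_0])\qquad\text{and}\qquad(Y_{2-a:1},[X_1]),$$

both restricted to that cube. Two independent training sequences give an unbiased estimate, using the states already drawn for the ELBO. This term restores the fixed-point equation.

**Spread term.** Fix a finite set of sites $A$, and let $\hat X,\hat X'$ be independent samples from $q^F(\cdot\mid W_0)$. Define the spread and the filtering error by

$$S(\phi)=\frac1{2d}\sum_{v\in\Lambda}\mathbb E\big|\hat X^{v+A}-\hat X'^{\,v+A}\big|,\qquad \mathrm{Err}(\phi)=\frac1{2d}\sum_{v\in\Lambda}\mathbb E\,\mathrm{ED}\big(q^F(\cdot\mid W_0)^{v+A},\pi_0^{v+A}\big).$$

Superscripts on laws denote marginals. For scalar states and $A=\{0\}$, $\mathrm{Err}$ is the excess state CRPS over the exact filter. By stationarity it is the same at all times.

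Spread matters because reverse KL charges only $\log2$ for dropping one of two symmetric modes, however many sites they involve. The corrected objective is

$$J(\theta,\phi)=\frac{\ell_k(\theta,\phi)}{d}+\beta\,\mathcal R(\theta,\phi)+\alpha M_a(\phi)-\lambda S(\phi), \tag{7}$$

with $J=\infty$ when $\ell_k=\infty$. No term uses the true state.

### 3.5 FILTER AND PARAMETER IDENTIFICATION

**Theorem 3 (Dimension-free recovery).** *Fix $A$ and $\beta\ge0$, and assume one of the following:*

*(a) the model is identifiable, $k=1$ and $\alpha=1$;*

*(b) $\mathcal E_k=\{(\theta^\star,\mu^\star)\}$ and $\alpha=0$.*

*For every $\varepsilon\in(0,1]$ there are $a$ and $\lambda_0>0$ with the following property. For each $\lambda\in(0,\lambda_0]$ there is $n_0$ such that, for all $n\ge n_0$, all $\tau\ge n_0$ and all $(\theta,\phi)$,*

$$J(\theta,\phi)\le\inf J+\frac{\lambda\varepsilon}{4}\quad\Longrightarrow\quad|\theta-\theta^\star|\le\varepsilon\ \text{ and }\ \mathrm{Err}(\phi)\le\varepsilon. \tag{8}$$

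*The infimum may be restricted to any class containing the pair from Theorem 2(ii) with $\theta=\theta^\star$, $\nu=\mu^\star$ and $b=n_0$.*

The tolerance in (8) allows a total excess loss proportional to $d$. The window, the patch radius and the required block size stay fixed as the system grows. The fitted filter may be multimodal and may depend on the observations nonlocally.

The proof has two parts. First, small gap and matching terms force $\mu_\phi$ close to $\mu^\star$. This gives

$$\mathrm{Err}(\phi)+S(\phi)\approx S^\star, \tag{9}$$

where $S^\star$ is the spread of the exact filter. The unobservable error is thus an observable shortage of spread, up to a constant. Second, the last term of (7) removes that shortage. Appendices A–C prove Theorems 1–3.

## 4 RELATED WORK

**Recursive variational filtering.** The loss $\ell_1$ comes from TD-VAE (Gregor et al., 2019), and Zhao & Park (2020) use a factorized version. Campbell et al. (2021) name it AELBO-2, point out that it differs from the sequence ELBO, and discuss multi-step gradient recursions. Anonymous (2027) derives the expected-gap identity behind (4) and characterizes exact optima. That paper bounds the attainable gap under exponential forgetting, with constants that may depend on dimension. Bound (6) is weaker in $\tau$, but holds per site without forgetting.

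**Guarantees for learned filters.** Chagneux et al. (2024), Gassiat & Le Corff (2023) and Mastrototaro et al. (2024) analyze sequence-level variational inference under strong mixing. Such mixing constants typically deteriorate exponentially in the number of sites. Bach et al. (2026) and Cui et al. (2026) train on simulated states. To our knowledge, Theorem 3 is the first dimension-free guarantee for learning a nonlinear filter and its model jointly from observations alone.

**High-dimensional filtering and random fields.** Rebeschini & van Handel (2015a) obtain dimension-free particle approximations for known, weakly interacting models. Rebeschini & van Handel (2015b) show that forgetting can fail in infinite dimension even when the signal is independent over time. Comets & Gidas (1992) prove consistency of maximum likelihood for partially observed Gibbs fields irrespective of phase transitions. Our entropy arguments belong to that tradition. Their theorem concerns the exact likelihood and does not address a learned filter.

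**Borrowed ideas.** Theis et al. (2016), crediting van den Oord and Dambre, observe that a rare mixture component costs little log-likelihood and can dominate after conditioning. Lemma 1 applies this observation to a density that serves as its own prior. The $1/\tau$ prediction rate is in the spirit of Sharan et al. (2018). Matching aggregated latent laws is familiar from Wasserstein autoencoders (Tolstikhin et al., 2018).

## 5 EXAMPLES

Proofs are in Appendix D.

### 5.1 SHARPNESS AND GAUSSIAN FILTERS

Let $X_t=X_{t-1}/2+F\mathbf 1+\xi_t$ and $Y_t=X_t+\epsilon_t$ in $\mathbb R^d$, with true forcing $0$. A candidate $F$ shifts the observation mean by $2F$, and the long-run variance is $5$. It therefore loses $2F^2d/5$ in exact log-likelihood per step.

**Proposition 1.** *Fix $F\ne0$ and $d\ge3$. Every recognition model has $G_1(F,\phi)\ge\log d-\log\log d-C_F$. For every Gaussian recognition model $\phi$, there is a Gaussian $\phi'$ with $G_1(F,\phi')\le G_1(0,\phi)+3|F|\sqrt d$.*

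The window Kalman filter has $G_1(0,\phi)\to0$ as $\tau\to\infty$. Hence $\log d$ in Theorem 1 is sharp, including its leading constant.

**Takeaways.** The loss of sensitivity does not require multimodal filters. A rank-one covariance inflation already makes the penalty sublinear in $d$.

### 5.2 FAILURE OF THE COMPLETE NFF LOSS

Take $d$ independent sites with state $(Z,U,V)\in(\mathbb R^2)^3$ and

$$Z_t=\xi_t,\qquad U_t=Z_{t-1}+\xi'_t,\qquad V_t=U_{t-1}+\zeta_t,\qquad Y_t=V_t+\epsilon_t. \tag{10}$$

Here $\zeta_t\sim\mathcal N(0,I+\theta\Gamma)$, where $\Gamma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\theta^\star=0$. The other noises are standard. The parameter is the covariance of the two observation coordinates, so it is identifiable. The filter has exact one-step memory.

**Proposition 2.** *Fix $\theta,c\in(-1,1)$. There is a recognition model with $G_1(\theta,\phi)\le\log d+O(1)$ and exactly optimal CRPS at every horizon. Its filter gives the two coordinates of $U$ covariance $c+O(1/d)$ at every site, whereas the true value is $0$.*

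A clipped version of (10) is an identifiable model of the form (1) in which the NFF loss also misses the filter (Appendix D.2). Theorem 3(a) repairs it.

**Takeaways.** NFF relies on the ELBO to constrain the dependence that coordinatewise CRPS cannot see. Per coordinate, that constraint can disappear.

### 5.3 LORENZ–96 UNDER SIGN AMBIGUITY

Let $f_F$ consist of three Runge–Kutta (RK4) steps of length $0.01$ for

$$\dot x^v=(x^{v+1}-x^{v-2})x^{v-1}-x^v+F,$$

with the input and each step clipped to $[-30,30]$. These are the numerical settings of Anonymous (2027). Let $h_\theta(x)=|x|+c$, and let $\theta=(F,\sigma,\rho,c)$ range over a compact subset of $(0,30)\times(0,\infty)^2\times\mathbb R$.

**Proposition 3.** *For every $\theta^\star\in\Theta$ and every stationary solution $P^\star$, $\mathcal E_2=\{(\theta^\star,\mu^\star)\}$. Hence Theorem 3(a) applies, and Theorem 3(b) applies with $k=2$.*

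**Takeaways.** The filter, forcing, both noise levels and sensor bias are recovered with dimension-free tolerance. Here one additional backward step can replace the matching term.

## 6 LIMITATIONS

Our results concern population objectives. We do not bound sample size, analyze gradient descent, or prove approximation by a particular flow architecture. The constants in Theorem 3 come from compactness and are not explicit. The error measures marginals on a fixed finite set of sites, averaged over space. We do not prove that the spread term is necessary.

Theorems 2 and 3 require correct specification, translation invariance and clipped finite-range dynamics, with data cut from an infinite system. They do not cover spectral fluid solvers. Theorem 1 covers the exact Lorenz–96 flow, while Proposition 3 covers its clipped integrator. The poor ELBO-only parameter estimates reported for NFF are consistent with Theorem 1, but we have not shown that this mechanism caused them.

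## 7 CONCLUSION

Per coordinate, a recursive ELBO enforces only as many steps of the dynamics as it unrolls. Matching consecutive latent laws and rewarding spread repairs the objective. In the lattice class studied here, its near-minimizers recover the filter and parameters, uniformly in dimension, whenever the observations determine them.

## A DECOUPLING THE PRIOR FROM THE FILTER

Let $r(x_0\mid W_0)$ and $Q(x_{0:k}\mid Y_{1-\tau:k})$ be conditional densities. Write $\ell(\theta;r,Q)$ for (3) with numerator $Q$ and with $r$ in place of $q^F$ in the denominator. As in (4), this is $kH_\star$ plus a KL divergence, so it is convex in $Q$.

**Lemma 1.** *Suppose the $x_k$-marginal of $Q$ has the form $q(\cdot\mid W_k)$, and that of $Q'$ is $r(\cdot\mid W_k)$. Put $\eta=1/d$. Then $(1-\eta)Q+\eta Q'$ defines a recognition model $\phi$ with $q^F=(1-\eta)q+\eta r$, and*

$$\ell_k(\theta,\phi)\le(1-\eta)\,\ell(\theta;r,Q)+\eta\,\ell(\theta;r,Q')+\log d.$$

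*Proof.* Let $q^B$ be the conditional density of $x_{0:k-1}$ given $x_k$ under the mixture. Since $q^F\ge r/d$,

$$\ell_k(\theta,\phi)\le\ell\big(\theta;r,(1-\eta)Q+\eta Q'\big)+\log d.$$

Convexity gives the claim. □

**Proof of Theorem 1.** We may assume $\ell_1(\theta,\phi)<\infty$. Put $T=f_{\theta'}^{-1}\circ f_\theta$, and let $r$ be the image of $q^F$ under $T$. Let $Q$ be the conditional law of $(T(X_0),X_1)$ under $\mathsf B$. We have $f_{\theta'}\circ T=f_\theta$, and the Jacobians in $Q/r$ cancel. Therefore

$$\ell(\theta';r,Q)=\ell_1(\theta,\phi).$$

Let $Q'=r(x_0\mid W_0)\,r(x_1\mid W_1)$. Write $H_q,H_r$ for the expected entropies of $q^F,r$, and $c_0$ for the sum of the Gaussian log-normalizers in (3).

The loss $\ell_1(\theta,\phi)$ is the sum of $c_0-H_q$, an expected KL divergence from $q^B$ to $q^F(\cdot\mid W_0)$, and nonnegative quadratic terms. Hence $\ell_1(\theta,\phi)\ge c_0-H_q$. Together with the moment bound, this shows that $H_q$ is finite.

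The Jacobian hypothesis gives $H_r\ge H_q-2Ld$. The growth and moment hypotheses bound the quadratic terms under $Q'$ by $Cd$. Thus

$$\ell(\theta';r,Q')\le c_0-H_r+Cd\le\ell_1(\theta,\phi)+C'd.$$

Lemma 1 completes the proof. □

## B THE HIGH-DIMENSIONAL LIMIT

The drift in (1) is bounded and the noise is nondegenerate. Hence the entropies of model variables used below are finite, and $|H_\star|\le Cd$.

### B.1 PROOF OF THEOREM 2(i)

**Reduction to residuals.** Put $\mathcal I=(Y^\Lambda_{\le0},X_0)$. Let $\mathsf F'$ draw $\mathcal I$ from $\mathsf B$ and then run the candidate model for $k$ steps. The chain rule gives $\mathrm{KL}(\mathsf B\|\mathsf F')\le G_k$.

Let $Z^v\in\mathbb R^{k(m+p)}$ collect the residuals

$$\sigma_\theta^{-1}\big(X_t^v-f_\theta([X_{t-1}]^{v+N})\big),\qquad\rho_\theta^{-1}\big(Y_t^v-h_\theta(X_t^v)\big),\qquad1\le t\le k.$$

Given $\mathcal I$, the vector $Z$ is in bijection with $(X_{1:k},Y_{1:k})$. Under $\mathsf F'$ it has the standard Gaussian law $\gamma$ and is independent of $\mathcal I$. Therefore

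$$\mathbb E\,\mathrm{KL}\big(\mathsf B(Z\in\cdot\mid\mathcal I)\,\|\,\gamma\big)\le G_k. \tag{11}$$

The entropy inequality gives $\mathbb E_{\mathsf B}|Z|^2/4\le G_k+\log\mathbb E_\gamma e^{|Z|^2/4}\le G_k+Cd$. Since the drift is bounded,

$$\int|x^A|^2\,d\mu_\phi\le C(1+G_k/d). \tag{12}$$

**Localization.** We use a Shearer-type inequality. Order the sites. For any law $P$ of $Z$ and any $U\subset\Lambda$, the chain rule and convexity give

$$\mathrm{KL}(P_U\|\gamma)\le\sum_{u\in U}\mathbb E\,\mathrm{KL}\big(P(Z^u\in\cdot\mid Z^{<u})\,\|\,\gamma\big).$$

For $U=\Lambda$ this is an equality. Each site lies in at most $|A_1|$ translates of a finite set $A_1$, so (11) implies

$$\sum_{v:\,v+A_1\subset\Lambda}\mathbb E\,\mathrm{KL}\big(\mathsf B(Z^{v+A_1}\in\cdot\mid\mathcal I)\,\|\,\gamma\big)\le|A_1|G_k. \tag{13}$$

Let $\psi$ be a bounded continuous function on $\Omega$ depending on finitely many coordinates, at sites in a finite set $A_0$. Take $A_1=A_0+N+\dots+N$, with $k$ copies of $N$.

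If $v+A_1\subset\Lambda$, the translate of $\psi$ by $v$, evaluated at $(Y_{\le k},X_k)$, is a function of $(\mathcal I,Z^{v+A_1})$. The periodic boundary is not involved, so its conditional $\mathsf F'$-expectation given $\mathcal I$ is the translate of $K_\theta^k\psi$. The other sites form a fraction $O(1/n)$. Pinsker's and Jensen's inequalities applied to (13) yield

$$\big|\mu_\phi(\psi)-\nu_\phi K_\theta^k(\psi)\big|\le C_\psi\big(\sqrt{G_k/d}+1/n\big). \tag{14}$$

**Passage to the limit.** The laws $\nu_\phi$ have the fixed observation marginal $\mu_Y^\star$ and states in a compact set, so they are tight. Take a subsequence with $(\theta_j,\nu_{\phi_j})\to(\theta,\nu)$. A unit spatial shift changes $\nu_\phi$ by $O(1/n)$ in total variation, so $\nu\in\mathcal P$.

The map $(\theta,\omega)\mapsto K_\theta^k\psi(\omega)$ is bounded and continuous. Hence $(\theta,\nu)\mapsto\nu K_\theta^k$ is continuous, and (14) gives $\mu_{\phi_j}\to\nu K_\theta^k$. Every $\mu_{\phi_j}$ has observation marginal $\mu_Y^\star$, so the limit does too. □

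### B.2 PROOF OF THEOREM 2(ii)

Partition $\Lambda$ into boxes $B$ with sides in $[b,2b)$. Call $v\in B$ *interior* if $v+N\subset B$. At most $Cd/b$ sites are not interior.

**Lemma 2.** *For every integer $L\ge1$,*

$$\frac1L\sum_BH(Y^B_{1:L})\le H_\star+Cd\Big(\frac1b+\frac1L\Big).$$

*Proof.* Let $T$ be a multiple of $L$. Define $P^{\rm cut}$ on $\Lambda\times\{1,\dots,T\}$ by (1) at $\theta^\star$, with the drift set to zero at non-interior sites and at times $t\equiv1\pmod L$. Under this law the space–time blocks are independent.

Let $e$ be the entropy of $\sigma_{\theta^\star}\xi_t^v$. Conditioning on the full previous field shows that $H(X^\Lambda_{1:T})\ge Tde$ under $P^\star$. In the cross-entropy of the states from $P^\star$ to $P^{\rm cut}$, each unmodified space–time point contributes $e$ and each modified point at most $e+C$. The KL divergence between the state laws is therefore at most $CTd(1/b+1/L)$.

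The observation channels agree, so the same bound holds for the observation laws. Because $P^{\rm cut}$ is a product over blocks, that divergence is at least

$$\frac TL\sum_BH(Y^B_{1:L})-H(Y^\Lambda_{1:T}).$$

Divide by $T$ and let $T\to\infty$. □

**Construction.** Let $\mathbb Q$ draw $(Y_{\le0},X_0)$ from $[\nu]$ and run (1) at $\theta$ for $k$ steps on $\mathbb Z^D$. By hypothesis, $Y_{\le k}$ has its true law. Obtain $\tilde X_0$ by adding independent uniform noise on $[0,1/b]$ to each coordinate of $X_0$.

Put $V_B=Y^B_{k-\tau+1:0}$. Under $\mathbb Q$, let

- $r_B$ be the density of $\tilde X_0^B$ given $V_B$;
- $Q_B$ be the density of $(\tilde X_0^B,X^B_{1:k})$ given $(V_B,Y^B_{1:k})$.

Set $r=\prod_Br_B$ and $Q=\prod_BQ_B$. Then $r$ depends on the data only through $W_0$, and $Q$ only through $W_k$. When the observations come from the data and the states from $Q$, the variables of each single block have their $\mathbb Q$-law.

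**Loss of the main component.** Let $e_\theta$ be the entropy of $(\sigma_\theta\xi_t^v,\rho_\theta\epsilon_t^v)$. Bayes' rule gives

$$\mathbb E\log\frac{Q_B}{r_B}=H(Y^B_{1:k}\mid V_B)-H_{\mathbb Q}(X^B_{1:k},Y^B_{1:k}\mid\tilde X_0^B,V_B)\le H(Y^B_{1:k}\mid V_B)-k|B|e_\theta.$$

The inequality follows from the chain rule, conditioning further on the full previous field at each time.

Next consider $-\mathbb E\log\prod_tp_\theta^{\rm dyn}p_\theta^{\rm obs}$. An interior site contributes $e_\theta$ at each time $t\ge2$. At $t=1$ it contributes at most $e_\theta+C/b^2$, because $f_\theta$ is Lipschitz. Any other site contributes at most $e_\theta+C$ per time, because the drift is bounded. The total is at most $kde_\theta+Cd/b$.

With $L=\tau-k+1>\tau/2$, stationarity gives

$$H(Y^B_{1:k}\mid V_B)\le kH(Y_L^B\mid Y^B_{1:L-1})\le\frac kLH(Y^B_{1:L}).$$

Combining these estimates with Lemma 2,

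$$\ell(\theta;r,Q)\le kH_\star+Cd(1/b+1/\tau). \tag{15}$$

**Tying the two densities.** Let $Q'$ draw $X_0$ from $r(\cdot\mid W_0)$, then $X_{1:k-1}$ from the candidate dynamics, and independently $X_k$ from $r(\cdot\mid W_k)$. The density $r$ is at most $b^{md}$, and its samples have bounded coordinates. Hence

$$\ell(\theta;r,Q')=\mathbb E\Big[\log r(X_k\mid W_k)-\log p_\theta^{\rm dyn}(X_k\mid X_{k-1})-\sum_{t=1}^k\log p_\theta^{\rm obs}(Y_t\mid X_t)\Big]\le md\log b+Cd.$$

Lemma 1, (15) and $b\le d$ now give (6).

**Local convergence.** Fix a bounded Lipschitz function of finitely many coordinates. For large $\tau$, all but a fraction $O(1/b)$ of its translates involve only one block and times inside the window. There the main component has exactly the $\mathbb Q$-law. The component $Q'$ has weight $1/d\le1/b$, and the added uniform noise is at most $1/b$. Thus $\mu_\phi\to\nu K_\theta^k$ and $\nu_\phi\to[\nu]$, uniformly in $n\ge b$.

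Finally, applying (6) to $(\theta^\star,\mu^\star)$ with $b=n$ shows that $\inf G_k/d\to0$ as $n,\tau\to\infty$. Near-minimization is therefore equivalent to $G_k/d\to0$, and the last assertion of the theorem follows from (i) and (ii). □

## C RECOVERY WITH THE CORRECTED OBJECTIVE

We use two standard facts (Sejdinovic et al., 2013; Székely & Rizzo, 2013). Each Euclidean space has a continuous map $\Phi$ into a separable Hilbert space with $\Phi(0)=0$ and $\|\Phi(x)-\Phi(x')\|^2=|x-x'|$. For laws with finite first moments, $\mathrm{ED}(P,Q)=2\|\mathbb E_P\Phi-\mathbb E_Q\Phi\|^2$, and this vanishes only if $P=Q$.

**Step 1: error plus spread is a continuous function of $\mu_\phi$.** Define

$$\bar\Phi(y)=\mathbb E^\star\big[\Phi(X_0^A)\mid Y_{\le0}=y\big],\qquad\Psi(\mu)=\int\|\Phi(x^A)-\bar\Phi(y)\|^2\,d\mu,\qquad S^\star=\Psi(\mu^\star).$$

The bias–variance decomposition, conditional on the observations, gives the exact identity

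$$\Psi(\mu_\phi)=\mathrm{Err}(\phi)+S(\phi). \tag{16}$$

The functional $\Psi$ is weakly continuous on any set of laws with observation marginal $\mu_Y^\star$ and uniformly bounded second moments of $x^A$. To see this, approximate $\bar\Phi$ in $L^2(\mu_Y^\star)$ by a bounded continuous function. This changes $\Psi^{1/2}$ by at most the approximation error, uniformly over the set. The new integrand is continuous and at most $2|x^A|$ plus a constant, so it is uniformly integrable.

**Step 2: small gap and matching terms give (9).** Call $(\theta,\mu)$ *bad* if $|\theta-\theta^\star|\ge\varepsilon$ or $\Psi(\mu)\ge S^\star+\varepsilon/2$. We claim that there are $a$, $g_0>0$ and $n_1$ such that, for every window,

$$n\ge n_1\ \text{ and }\ G_k/d+\alpha M_a\le g_0\quad\Longrightarrow\quad(\theta,\mu_\phi)\text{ is not bad}. \tag{17}$$

Suppose not. For each $a$ there is then a sequence of bad pairs with $n\to\infty$ and $G_k/d+\alpha M_a\to0$. Theorem 2(i) gives limits $\theta_a$, $\nu_a$ and $\mu_a=\nu_aK_{\theta_a}^k$, with $(\theta_a,\mu_a)\in\mathcal E_k$. By (12) and Step 1, this pair is bad. In case (b) that is already a contradiction.

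In case (a), the two laws compared by $M_a$ differ from the corresponding marginals of $\nu_\phi$ and $[\mu_\phi]$ by $O(a/n)$ in total variation. Their second moments are uniformly bounded, so the energy distance passes to the limit. Thus $\nu_a$ and $[\mu_a]$ agree on the cube of radius $a$ with the last $a$ observation times.

The laws $\nu_a$ are tight. Let $a\to\infty$ along a subsequence with $(\theta_a,\nu_a)\to(\theta,\nu)$. Then $\mu_a\to\mu=\nu K_\theta$ and $[\mu]=\nu$. Since $K_\theta$ uses only the clipped state,

$$\mu K_\theta=[\mu]K_\theta=\nu K_\theta=\mu.$$

Hence $(\theta,\mu)\in\mathcal E_{\rm fix}$. The $\mu_a$ have uniformly bounded second moments, so $(\theta,\mu)$ is bad by Step 1. This contradicts identifiability and proves (17).

**Step 3: a comparison model.** Let $\phi^\circ$ be the model of Theorem 2(ii) for $\theta=\theta^\star$ and $\nu=\mu^\star$. On each block $B$, the main component of its filter is $P^\star(X_0^B\in\cdot\mid W_0^B)$. We check each term of $J$ as $b,\tau\to\infty$, uniformly in $n\ge b$.

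*Gap and matching.* By (6), $G_k/d\to0$. In case (a), both $\nu_{\phi^\circ}$ and $[\mu_{\phi^\circ}]$ converge to $[\mu^\star]$, so $M_a\to0$.

*Spread.* If $v+A\subset B$, the main component contributes the expected conditional variance of $\Phi(X_0^{v+A})$ given $W_0^B$. This is at least $S^\star$, because it conditions on less than $Y_{\le0}$. Variance is concave in the law, so $S(\phi^\circ)\ge S^\star-o(1)$.

*Forecast score.* Let $\mathcal R^\star$ be the score of the exact forecasts given $Y_{\le0}$ at all sites. Propriety gives $\mathcal R\ge\mathcal R^\star$ for every pair $(\theta,\phi)$.

Fix $u$ larger than the dependence range of all forecast horizons. Suppose that $\tau\ge u$ and that the cube of radius $u$ around $v$ lies in $B$. The main component then issues the exact forecast at $v$ given $W_0^B$. Its expected score is at most that of the exact forecast given only this cube and the last $u$ times.

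The expected CRPS of an exact forecast is the expected conditional variance of $\Phi$ of the target. By martingale convergence, this upper bound tends to $\mathcal R^\star$ as $u\to\infty$. CRPS is convex in the forecast, and all model forecasts have uniformly bounded first moments. The remaining sites and the second mixture component therefore contribute $O(u/b+1/d)$. Hence $\mathcal R(\theta^\star,\phi^\circ)\le\mathcal R^\star+o(1)$.

It follows that, for each $\lambda>0$, there is $n_0\ge n_1$ such that $b=n_0$ and all $n,\tau\ge n_0$ give

$$J(\theta^\star,\phi^\circ)\le kH_\star/d+\beta\mathcal R^\star-\lambda S^\star+\lambda\varepsilon/4. \tag{18}$$

**Step 4: conclusion.** Suppose $J(\theta,\phi)\le J(\theta^\star,\phi^\circ)+\lambda\varepsilon/4$, and put $g=G_k/d<\infty$. From (18) and $\mathcal R\ge\mathcal R^\star$,

$$0\le g+\alpha M_a\le\lambda\big(S(\phi)-S^\star+\varepsilon/2\big). \tag{19}$$

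In particular, $S(\phi)\ge S^\star-\varepsilon/2$.

By (12), $S(\phi)\le C_1(1+g)$ for a constant $C_1$. If $\lambda\le1/(2C_1)$, then (19) gives $g+\alpha M_a\le\lambda(2C_1+1)$. Set

$$\lambda_0=\min\Big\{\frac1{2C_1},\ \frac{g_0}{2C_1+1}\Big\}.$$

For $\lambda\le\lambda_0$, (17) applies. Thus $|\theta-\theta^\star|<\varepsilon$, and by (16),

$$\mathrm{Err}(\phi)=\Psi(\mu_\phi)-S(\phi)<(S^\star+\varepsilon/2)-(S^\star-\varepsilon/2)=\varepsilon.$$

This proves Theorem 3. □

## D PROOFS FOR THE EXAMPLES

### D.1 PROOF OF PROPOSITION 1

**Lower bound.** Write $G=G_1(F,\phi)$ and $c=|F|/5$, and let bars denote coordinate averages. For every event $E$, data processing gives

$$G\ge\mathsf B(E)\log\big(1/\mathsf F(E)\big)-\log2. \tag{20}$$

Under $\mathsf F$, each of $|\bar Y_1-\bar X_1|$ and $|\bar X_1-\bar X_0/2-F|$ exceeds $c$ with probability at most $e^{-c^2d/2}$. By (20), each does so under $\mathsf B$ with probability at most $2(G+1)/(c^2d)$. Chebyshev's inequality gives $\mathsf B(|\bar Y_1|>c)\le C_F/d$.

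Outside these three events, $|\bar X_1|\le2c$ and $|\bar X_0|\ge4c$. With $\delta=C_F(G+1)/d$, it follows that

$$\mathsf B(|\bar X_1|>2c)\le\delta,\qquad\mathsf B(|\bar X_0|>2c)\ge1-\delta.$$

By stationarity, $X_0$ under $\mathsf F$ has the same law as $X_1$ under $\mathsf B$. When $\delta<1$, applying (20) to $\{|\bar X_0|>2c\}$ gives $G\ge(1-\delta)\log(1/\delta)-\log2$. If $G\le\log d$, then $\delta\le C_F(\log d+1)/d$, and the bound follows for large $d$. Enlarging $C_F$ covers the remaining $d$.

**Gaussian upper bound.** Put $u=-2F\mathbf 1$. Replace the recognition sample by $(X_0+z_0u,\ X_1+z_1u)$, where $z_0\sim\mathcal N(1,s)$ and $z_1\sim\mathcal N(0,s)$ are independent of each other and of everything else. The new filter is the old one with covariance increased by $suu^\top$.

Augment the new forward law with $(z_0,z_1)\sim\mathcal N(0,sI)$, where $z_0u$ is the added term in its prior. Discarding $(z_0,z_1)$ can only reduce KL, and their own divergence is $1/(2s)$.

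Given $(z_0,z_1)$, the transition residual changes by $(z_1-(z_0-1)/2)u$ and the observation residual by $-z_1u$. These changes are centered and independent of the old residuals. Hence

$$G_1(F,\phi')\le G_1(0,\phi)+\frac1{2s}+\frac98s|u|^2.$$

Choose $s=1/(3|F|\sqrt d)$. □

### D.2 PROOF OF PROPOSITION 2

Under the true model the $Y_t$ are independent $\mathcal N(0,4I)$ vectors. Define product densities over sites, with single-site factors

$$r=\mathcal N(0,I+c\Gamma)\otimes\mathcal N(0,2I-\theta\Gamma)\otimes\mathcal N(0,I),$$

$$q=\mathcal N(0,I)\otimes\mathcal N(0,2I+c\Gamma)\otimes\mathcal N(\tfrac34Y_t,\tfrac34I).$$

The exact filter is $q$ with $c=0$.

Starting from $r$, the model $\theta$ predicts $V_1\sim\mathcal N(0,3I)$ and $Y_1\sim\mathcal N(0,4I)$. Its Bayes update is $q$. If $Q$ is the corresponding posterior of $(X_0,X_1)$, then $\ell(\theta;r,Q)=H_\star$. For $Q'=r\otimes r$, the difference $\ell(\theta;r,Q')-H_\star$ is a constant times $d$. Lemma 1 gives $G_1\le\log d+O(1)$.

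Under both $q$ and $r$, each scalar coordinate of $Z$ is $\mathcal N(0,1)$ and each scalar coordinate of $U$ is $\mathcal N(0,2)$. Every scalar forecast at every horizon is therefore $\mathcal N(0,4)$, the true predictive law. The covariance of the two coordinates of $U$ under the mixture is $(1-1/d)c-\theta/d$. □

**Clipped version.** Clip $Z_{t-1}$ and $U_{t-1}$ in (10), and take $\Theta=\{0\}$. The state is a function of the last three noise draws, so the model is identifiable.

Obtain $\nu$ from $\mu^\star$ by replacing the second coordinate of each $Z$ with the first. Then $\nu K_0$ has the true observation law, correlated coordinates of $U$, and unchanged scalar forecasts. With $b=n$ and $n,\tau\to\infty$, the models of Theorem 2(ii) satisfy $G_1/d\to0$ and $\mathcal R\le\mathcal R^\star+C/d$, while $\mu_\phi\to\nu K_0\ne\mu^\star$.

### D.3 PROOF OF PROPOSITION 3

**The integrator near zero.** Starting from $x=0$, all RK4 stages are spatially constant, and the scheme reduces to RK4 for $\dot u=F-u$. The stage values lie in $[0,0.9]$. Thus clipping is inactive near $0$, $f_F$ is a polynomial there, and $f_F(0)=\kappa F$ for a constant $\kappa>0$.

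At a constant state $u\in[0,1]$, the Jacobian of the vector field has row-sum norm $1+2u\le3$. Each RK4 step has Jacobian within $e^{0.03}-1$ of the identity in this norm. The three steps together are within $e^{0.09}-1<1$. Writing $f_F^v$ for the drift at site $v$, we obtain

$$\frac{\partial f_F^v}{\partial x^v}(0)>0. \tag{21}$$

Now let $(\theta,\nu K_\theta^2)\in\mathcal E_2$. Let $\mathbb Q$ start from $\nu$ and run two steps at $\theta$, so that $Y_{\le2}$ has its true law.

**Observation parameters.** Under either model, $|X_1^0|+c$ has support $[c,\infty)$, with the respective value of $c$. If $\rho\ne\rho^\star$, dividing characteristic functions would express one of these two laws as a nondegenerate Gaussian convolution. That is impossible for a law supported on a half-line. Hence $\rho=\rho^\star$, and comparing supports gives $c=c^\star$.

Dividing joint characteristic functions now shows that $(Y_{\le0},|X_1|,|X_2|)$ has the same law under $\mathbb Q$ and $P^\star$. Absolute values are coordinatewise.

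**Dynamical parameters.** Fix a positive-probability event $E\in\sigma(Y_{\le0})$ and a finite nonempty set of sites $A$. Put $A^+=A+N$. Let $w$ and $w^\star$ be the densities of $X_1^{A^+}$ given $E$ under the two laws. They are Gaussian convolutions of compactly supported laws, so they are positive and real analytic.

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Under $\mathbb Q$, the conditional density of $(|X_1^{A^+}|,|X_2^A|)$ at $(u,z)$ is

$$\sum_{s\in\{\pm1\}^{A^+}}w(su)\prod_{v\in A}\Big[\varphi_\sigma\big(z_v-f_F^v(su)\big)+\varphi_\sigma\big(z_v+f_F^v(su)\big)\Big], \tag{22}$$

where $su$ is the coordinatewise product. By continuity and evenness in each $z_v$, (22) equals its starred counterpart for all $u>0$ and all $z\in\mathbb R^A$.

For fixed $u$, both sides are Gaussian convolutions of nonzero finite discrete measures. If $\sigma\ne\sigma^\star$, deconvolution would equate a discrete measure with an absolutely continuous one. So $\sigma=\sigma^\star$, the discrete measures agree, and

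$$\sum_sw(su)\,\delta_{|f_F^A(su)|}=\sum_sw^\star(su)\,\delta_{|f_{F^\star}^A(su)|}. \tag{23}$$

Letting $u\to0$ gives $\kappa F=\kappa F^\star$. Thus $\theta=\theta^\star$.

**Signs.** For small $u$, every $f_F^v(su)$ is positive. If $s_v\ne s'_v$ for some $v\in A$, then by (21) the polynomial $f_F^v(su)-f_F^v(s'u)$ is not identically zero. For almost every small $u>0$, sign patterns that differ on $A$ therefore give different atoms in (23). Consequently, for each $e\in\{\pm1\}^A$,

$$\sum_{s:\,s_A=e}w(su)=\sum_{s:\,s_A=e}w^\star(su).$$

Both sides are real analytic, so the equality holds for every $u$. Integrating the coordinates in $A^+\setminus A$ over $(0,\infty)$ shows that the conditional densities of $X_1^A$ agree in every orthant.

Since $E$ and $A$ were arbitrary, $(Y_{\le0},X_1)$ has its true law. The variables $Y_1,X_2,Y_2$ are then generated with the true parameters. Hence $\nu K_\theta^2=\mu^\star$. Identifiability follows from $\mathcal E_{\rm fix}\subset\mathcal E_2$. □
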